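# Counting Thermodynamic Coordinates Using Local Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven thermodynamics adds closure coordinates to a few macroscopic observables until their joint motion is described by an Onsager equation. The number of these coordinates is usually found by trial and error. Here we show that it is governed by the singular values of a matrix attached to each microscopic state. For elliptic diffusions whose conservative part is bounded by their dissipative part, we bound the best error attainable with $n\ge4$ nonlinear closure coordinates above and below by tails of these singular values. The bounds hold at every temperature, have dimension-free constants, and require neither separated time scales nor integrable singular directions. Consequently, the number of coordinates needed to reproduce all multi-time statistics to arbitrary accuracy equals a pointwise rank, whenever that rank is at least four. For ranks one and two, topology can force more. We also show that $O(\log^2(1/\varepsilon))$ coordinates forecast a given observable to accuracy $\varepsilon$, and that this order is optimal.

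&nbsp;

A thermodynamic description replaces a microscopic state by a few variables that obey their own evolution law. Chen et al. [1] showed how to learn such descriptions from trajectories. They prescribe observables, such as the extension of a polymer, and train closure coordinates together with a generalized Onsager equation. Their reduction theorem assumes weak noise and accurate reconstruction of the entire microscopic state. They name stronger noise and a systematic choice of dimension as open directions.

In this paper, we estimate the accuracy of the best closure of a given dimension. At each state, the forecasts of the observables are sensitive to some directions and insensitive to others. A closure with $n$ coordinates can follow only $n$ of them, which gives a lower bound on its error. One would not expect a converse. The sensitive directions vary from state to state and need not be spanned by the gradients of any $n$ functions, even locally. Local coordinates also need not fit together globally. We prove that a converse nevertheless holds for all $n\ge4$.

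Much is known about the error of a *given* reduction. Effective dynamics defined by conditional expectation have been analysed under mixing assumptions on the level sets of the coordinates [2–4]. Their variational structure links errors in rates and time scales to the approximation of committors and eigenfunctions [5,6], and yields criteria for optimal coordinates [7]. For linear systems, balanced truncation bounds the optimal error by a tail of Hankel singular values [8]. Nonlinear counterparts use balancing transformations [9], averaged gradient covariances [10], or linearly evolving features [11]. Bounds for nonlinear gradient-based features involve Poincaré constants of their unknown level sets [12]. We go beyond these results in two ways. First, no mixing or balancing hypothesis is imposed. Second, we estimate the optimum over all nonlinear coordinates from both sides, using singular values computed separately at each state. We know of no earlier estimate of this kind.

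## Results

We consider microscopic dynamics on a $D$-dimensional state space of the form

$$dX=\big[-(M+W)\nabla V+\nabla\!\cdot(M+W)\big]dt+\sqrt{2M}\,dB(t). \tag{1}$$

Here $M$ is positive definite, $W$ is antisymmetric, and the temperature is absorbed into the coefficients. This version of the generalized Onsager principle [13] has stationary law $\mu=e^{-V}dx$. Let $K$ bound the operator norm of $M^{-1/2}(M+W)M^{-1/2}$, so that $K=1$ when $W=0$. We use $M^{-1}$ as the Riemannian metric and write $\|\cdot\|$ for the $L^2(\mu)$ norm.

Let $Z=(Z^*,\hat Z)$ consist of $m$ prescribed observables and $n$ closure coordinates. The reduced model is Eq. (1) on $\mathbb R^{m+n}$, where $e^{-\bar V}$ is the law of $Z$ under $\mu$ and

$$\bar M+\bar W=\mathbb E_\mu\big[\,dZ\,(M+W)\,dZ^{T}\mid Z\,\big]. \tag{2}$$

Here $dZ$ is the Jacobian. This is the effective dynamics of [2,5]. Its precise meaning is given in Methods.

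**Measuring the closure error.** Let $P_t$ be the semigroup of (1), and $R_\lambda=\int_0^\infty e^{-\lambda t}P_t\,dt$ its resolvent. Bars denote their reduced counterparts. A *task* is a weighted family of pairs $(\lambda_q,f_q)$, where $\operatorname{Re}\lambda_q>0$ and $f_q$ is a function of $Z^*$. Its exact forecasts are $G_q=R_{\lambda_q}f_q$. With $\|v\|_\lambda^2=\operatorname{Re}\lambda\,\|v\|^2+\|dv\|^2$, define

$$\operatorname{Err}(Z)^2=\int\|G_q-\bar R_{\lambda_q}f_q\|_{\lambda_q}^2\,dq,\qquad E_n=\inf_{\hat Z}\operatorname{Err}(Z).$$

Two tasks are of particular interest. The *forecasting task* fixes $f$ and a horizon $1/\gamma$, and takes $\lambda=\gamma+i\omega$ with weight $d\omega/2\pi$. By Plancherel's theorem,

$$\operatorname{Err}(Z)^2=\int_0^\infty e^{-2\gamma t}\|P_tf-\bar P_tf\|_\gamma^2\,dt. \tag{3}$$

The *correlation task* has $W=0$ and finitely many real pairs. If $C_q$ and $\bar C_q$ are the true and reduced stationary autocorrelation functions of $f_q$, then

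$$\operatorname{Err}(Z)^2=\sum_q\int_0^\infty e^{-\lambda_qt}\big(C_q(t)-\bar C_q(t)\big)\,dt. \tag{4}$$

In this case the error is directly measurable from macroscopic trajectories.

**The local spectrum controls the best closure.** At each state $x$, consider the quadratic form

$$\Gamma_x(\xi)=\int|dG_q(x)\xi|^2\,dq,\qquad \xi\in\ker dZ^*(x).$$

It measures how forecasts respond to perturbations that leave the observables unchanged. Write its eigenvalues as $s_1(x)^2\ge s_2(x)^2\ge\cdots$, with $s_j\ge0$ and padded with zeros. For any such sequence $s$, set

$$T_k=\sum_{j>k}s_j,\qquad \Lambda_n(s)=\min\Big\{4T_nT_{n-2},\ \min_{0\le k\le n-2}\frac{4T_k^2}{3(n-k-1)}\Big\}.$$

Our main result (Theorem 2) states that, for $n\ge4$,

$$\boxed{\ \int\sum_{j>n}s_j^2\,d\mu\ \le\ E_n^2\ \le\ K^2\int\Lambda_n(s)\,d\mu.\ } \tag{5}$$

The constants do not depend on $D$, $m$ or $V$. The lower bound also applies to every other predictor that is a Lipschitz function of $Z$.

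Taking $k=n-2$ or $k=\lfloor n/2\rfloor$ in (5), and using Minkowski's inequality and the monotonicity of $\|s_j\|$, identifies the optimal rates:

$$E_n=O(e^{-cn})\iff\|s_j\|=O(e^{-cj}),\qquad E_n=O(n^{-\alpha})\iff\|s_j\|=O(j^{-\alpha-1/2}).$$

Here $c>0$ and $\alpha>1/2$, and the implied constants control each other independently of $D$.

**Counting closure coordinates.** Both sides of (5) vanish precisely when $s_{n+1}=0$ almost everywhere. Applying the same argument to all multi-time statistics of $Z^*$ gives a rank $n_0$. The least number of closure coordinates that reproduces these statistics to arbitrary accuracy lies between $n_0$ and $\max(n_0,4)$ (Theorem 3).

For the forecasting task, a small closure exists whatever the value of $n_0$. The error decays like $e^{-c\sqrt n}$ uniformly in $D$, and no choice of nonlinear coordinates improves this worst-case order (Theorem 4).

## Discussion

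Equation (5) separates the choice of dimension from the search for coordinates, since the spectrum depends only on the forecasts. It also limits the reach of topological arguments, such as the planar index argument of [1]. In our sense of approximation, topology can obstruct one or two closure coordinates (Example 1), but never four or more. The case $n=3$ remains open. The difference between the two tails in (5) cannot be removed from the underlying approximation theorem (Example 2).

The results have several limitations. The coordinates constructed for (5) are smooth but may oscillate on fine scales, and we do not bound the network size or data needed to learn them. Errors are averaged over $\mu$, so rare initial states carry little weight. Finally, our assumptions exclude inertial Langevin dynamics and deterministic systems.

## Methods

### Theoretical results

We first make the models precise. We then prove a geometric approximation theorem and apply it to the dynamics.

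Let $\mathcal X$ be a connected smooth $D$-manifold without boundary. Let $H$ be the closure of $C_c^\infty(\mathcal X)$ in the norm $(\|v\|^2+\|dv\|^2)^{1/2}$, where $|dv|^2=\nabla v\cdot M\nabla v$. Matrices carry the Frobenius norm unless stated otherwise.

**Assumption 1.**

1. $M$ is smooth and positive definite, and $\mu$ is a probability measure with continuous positive density.
2. $W$ is measurable and antisymmetric, and $K<\infty$.
3. $1\in H$, and $Z^*$ is locally Lipschitz with components in $H$.

This covers overdamped Langevin dynamics with a confining potential. It also covers a free-draining bead-rod chain with continuous interaction potential in an elongational flow, with $Z^*$ its extension. Modulo translations, that chain lives on a product of spheres and has $W=0$.

We use three standard facts. Lipschitz maps act on $H$, with the chain-rule bound. Two elements of $H$ have equal differentials almost everywhere on the set where they agree. Finally, by weak compactness:

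$(\ast)$ If a sequence in a closed subspace of $H$ is bounded in $H$ and converges in $L^2$, its limit lies in that subspace.

For any map $Z$ with components in $H$, let $H_Z$ be the closure in $H$ of $\{u\circ Z:u\in C_c^\infty\}$. By $(\ast)$, it contains $u\circ Z$ for every Lipschitz $u$. The infimum defining $E_n$ runs over $\hat Z\in H(\mathcal X;\mathbb R^n)$.

Equation (1) corresponds to the form

$$\mathcal E(v,v')=\int\nabla v\cdot(M+W)\nabla v'\,d\mu,\qquad a_\lambda(v,v')=\lambda\langle v,v'\rangle+\mathcal E(v,v'),$$

extended sesquilinearly. It satisfies $\operatorname{Re}a_\lambda(v,v)=\|v\|_\lambda^2$ and $|\mathcal E(v,v')|\le K\|dv\|\|dv'\|$.

By the chain rule, restricting $\mathcal E$ to $H_Z$ gives the form with coefficients (2). We take this restriction as the definition of the reduced model, so the law of $Z$ is allowed to be singular. Both forms generate Markov contraction semigroups [14]. We regard $\bar P_t$ and $\bar R_\lambda$ as operators on $L^2(\mu)$ by first conditioning on $Z$. Thus $R_\lambda f\in H$ and $\bar R_\lambda f\in H_Z$ solve $a_\lambda(\,\cdot\,,v)=\langle f,v\rangle$ for all $v$ in the respective space.

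**Collapsing the weak directions.** The first construction is an anisotropic Federer–Fleming projection [15]. Its threshold rule comes from priority sampling [16], and the estimate of $\mathbb E[1/\rho_j]$ follows Daliri et al. [17].

**Lemma 1.** *Let $n\ge2$ and $\sigma_1\ge\dots\ge\sigma_D>0$. There is a periodic $p\in H^1_{\rm loc}(\mathbb R^D;\mathbb R^D)$, with $|p_j|\le1/\sigma_j$, such that:*

1. *for almost every $y$, the point $y+p(y)$ lies in a fixed locally finite union of affine planes of dimension at most $n$;*
2. *the mean of $\sum_j\sigma_j^2|\nabla p_j|^2$ over a period is at most $\Lambda_n(\sigma)$.*

*Proof.* If $D\le n$, take $p=0$. Otherwise fix $0\le k\le n-2$, put $\ell=n-k$, and set $p_j=0$ for $j\le k$. All indices below exceed $k$.

Let $t_j\in[-1/\sigma_j,1/\sigma_j]$ be $y_j$ reduced modulo $2/\sigma_j$. Let $\rho_j$ be the $\ell$-th smallest of the $|t_i|$ with $i\ne j$. Define

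$$p_j=\frac1{\sigma_j}\operatorname{clip}\Big(\frac{t_j}{\min(\rho_j,1/\sigma_j)}\Big)-t_j,$$

where clip truncates to $[-1,1]$. If $|t_j|\ge\rho_j>0$, then $y_j+p_j$ is an odd multiple of $1/\sigma_j$. At most $\ell$ indices have $|t_j|<\rho_j$, which proves the first property.

Since $p_j$ vanishes at $t_j=\pm1/\sigma_j$, the map $p$ is locally Lipschitz away from the set where some $\rho_j=0$. This set has codimension $\ell\ge2$, so almost every coordinate line avoids it. Hence $p\in H^1_{\rm loc}$ once we have bounded its energy.

Regard the $t_j$ as independent uniform random variables. Condition on all of them except $t_j$, and put $a=\sigma_j\rho_j$. If $a\ge1$, then $p_j=0$. If $a<1$, there are two cases.

- On $|t_j|>\rho_j$, we have $|\nabla p_j|=1$.
- On $|t_j|<\rho_j$, which has probability $a$, we have $\partial_jp_j=1/a-1$. The remaining derivatives have norm $|t_j|/(\sigma_j\rho_j^2)$.

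The conditional mean of $|\nabla p_j|^2$ is therefore

$$(1-a)+a\Big(\frac1a-1\Big)^2+\frac1{3a}=\frac4{3a}-1.$$

Consequently,

$$\mathbb E\big[\sigma_j^2|\nabla p_j|^2\big]\le\tfrac43I_j,\qquad I_j=\sigma_j\,\mathbb E\big[\rho_j^{-1}\mathbf 1_{\{\rho_j<1/\sigma_j\}}\big].$$

Let $\rho_{ij}$ be the $(\ell-1)$-th smallest value after omitting both $i$ and $j$. Almost surely, exactly $\ell-1$ indices $i\ne j$ satisfy $|t_i|<\rho_{ij}$, and for each of them $\rho_{ij}=\rho_j$. Thus

$$(\ell-1)\,\mathbb E[\rho_j^{-1}]=\sum_{i\ne j}\mathbb E\big[\rho_{ij}^{-1}\mathbf 1_{\{|t_i|<\rho_{ij}\}}\big]\le\sum_{i\neq j}\sigma_i\le T_k.$$

Summing over $j$ gives the bound $4T_k^2/(3(n-k-1))$.

For the other bound, take $k=n-2$. The last display gives $\sum_{j>n}I_j\le T_nT_{n-2}$. If $\{j,j'\}=\{n-1,n\}$, a union bound over pairs gives $\mathbb P(\rho_j<t)\le bt^2$ with $b=\sigma_{j'}T_n+T_n^2/2$. Integration by parts yields $I_j\le2b$. Hence $I_{n-1}+I_n\le2T_nT_{n-2}$, and the total energy is at most $4T_nT_{n-2}$. Choosing the best $k$ completes the proof. ∎

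**Assembling global coordinates.** A union of $n$-planes generally does not embed in $\mathbb R^n$. The next lemma shows that $n$ coordinates can nevertheless encode it with arbitrarily small energy error. It uses the averaging device of [15], a random perturbation as in embedding theory [18], and McShane's extension formula.

**Lemma 2.** *Let $N>n\ge4$. Let $w\in H(\mathcal X;\mathbb R^N)$ be bounded and supported in the interior of a compact set $\Omega$. Let $\mathcal P\subset\mathbb R^N$ be a finite union of affine planes of dimension at most $n$. For every $\varepsilon>0$ there are a smooth $\phi:\mathcal X\to\mathbb R^n$ supported in $\Omega$ and $u\in C_c^\infty(\mathbb R^n;\mathbb R^N)$ such that*

$$\|w-u\circ\phi\|\le\varepsilon,\qquad\|d(w-u\circ\phi)\|^2\le C_N\int_{\{w\notin\mathcal P\}}|dw|^2d\mu+\varepsilon.$$

*Proof.* *Step 1: separate the planes.* Enlarge the planes $\mathcal P_i$ to dimension $n$. By inner regularity, choose disjoint compact sets $F_i\subset\mathcal P_i$, with union $F$, so that $\int_{\{w\in\mathcal P\setminus F\}}|dw|^2d\mu$ is as small as we wish. Take $\delta>0$ small enough that their $3\delta$-neighbourhoods are disjoint.

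Let $U_i$ be the open $\delta$-neighbourhood of $F_i$, and put $U=\bigcup U_i$. With $\pi_i$ the orthogonal projection onto $\mathcal P_i$, set

$$\pi(y)=y-\sum_i\chi_i(y)(y-\pi_iy),\qquad\chi_i(y)=\min\{1,(2-\operatorname{dist}(y,F_i)/\delta)_+\}.$$

Then $\pi$ is $3$-Lipschitz, moves points by at most $2\delta$, and equals $\pi_i$ on $U_i$.

Place isometric copies of the sets $\pi_i(U_i)$ far apart in $\mathbb R^n$. Using cutoffs, we obtain smooth compactly supported maps $\Phi_0:\mathbb R^N\to\mathbb R^n$ and $u_0:\mathbb R^n\to\mathbb R^N$ with $u_0\circ\Phi_0=\pi$ on $U$.

*Step 2: make the remainder two-dimensional.* Apply Lemma 1 in $\mathbb R^N$ with unit weights and $n=2$. The resulting $p$ has $|p|\le\sqrt N$ and mean square gradient at most $4N^2/3$. Define

$$w'=w+\zeta(w)\,h\,p(w/h+a),\qquad\zeta(y)=\min\{1,3\operatorname{dist}(y,F)/\delta\},\qquad h=\frac{\delta}{6\sqrt N},$$

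where $a$ is uniform in a period cell. For almost every $a$, we have $w'\in H$ and

$$|dw'|\le\big(2+|\nabla p|(w/h+a)\big)|dw|.$$

To see this, approximate $p$ in $H^1$ by smooth periodic maps. By Fubini's theorem, the compositions with $w/h+a$ converge in $H$, along a subsequence, for almost every $a$.

On $\{w\in F\}$ we have $\pi\circ w'=w$. Averaging therefore provides an $a$ with

$$|\pi\circ w'-w|\le3\delta,\qquad\|d(\pi\circ w'-w)\|^2\le C_N\int_{\{w\notin F\}}|dw|^2d\mu. \tag{6}$$

Where $\zeta(w)<1$, the map $w'$ takes values in $U'=\{\operatorname{dist}(\cdot,F)\le\delta/2\}$. Where $\zeta(w)=1$, it takes values almost everywhere in a set $S$, the intersection of a closed ball with finitely many $2$-planes. This too holds for almost every $a$. Put $Y=U'\cup S$, a compact set.

*Step 3: choose a random encoder.* Take a smooth $\eta:\mathbb R^N\to[0,1]$ that vanishes on $U'$ and equals $1$ outside $U$. Set

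$$\Psi(y)=\eta(y)(1,y),\qquad\Phi=\Phi_0+\Xi\Psi,$$

where $\Xi$ is an $n\times(N+1)$ matrix with independent entries uniform on $[-1,1]$. For $\alpha>0$, let $S_\alpha=S\cap\{\eta\ge\alpha\}$ and

$$\kappa_\alpha(y)=\inf_{y'\in S_\alpha\setminus\{y\}}\frac{|\Phi(y')-\Phi(y)|}{|y'-y|}.$$

We claim that

$$\mathbb P(\kappa_\alpha(y)<t)\le C_\alpha t^2\qquad(y\in Y,\ 0<t\le1). \tag{7}$$

Fix $y$ and put $\Theta=(\Phi_0,\Psi)$. With $\omega=(y'-y)/|y'-y|$, the quotient

$$\frac{\Theta(y')-\Theta(y)}{|y'-y|}=\int_0^1d\Theta\big(y+\tau(y'-y)\big)\,\omega\,d\tau$$

is a Lipschitz function of $(y',\omega)$, uniformly in $y\in Y$.

On one plane of $S$, use polar coordinates $(\varrho,\vartheta)$ for $y'$, centred at the projection $y_0$ of $y$. Let $\beta=\arctan(\varrho/|y-y_0|)$, with $\beta=\pi/2$ if $y=y_0$. Then $\omega$ is a Lipschitz function of $(\beta,\vartheta)$. Since $\beta$ is nondecreasing in $\varrho$, the pair $(y',\omega)$ is a uniformly Lipschitz function of the two bounded parameters $(\varrho+\beta,\vartheta)$. Hence the quotients with $y'\in S_\alpha\setminus\{y\}$ contain a $t$-net of size at most $Ct^{-2}$.

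The identity

$$\eta(y')(y'-y)=[\eta(y')y'-\eta(y)y]-[\eta(y')-\eta(y)]\,y$$

shows that the $\Psi$-component of each such quotient $(b_0,b_1)$ satisfies $|b_1|\ge c\alpha$. The $n$ coordinates of $\Xi b_1$ are then independent, with densities at most $C/\alpha$. If $\kappa_\alpha(y)<t$, some net point satisfies $|b_0+\Xi b_1|\le Ct$. A union bound gives probability at most $C_\alpha t^{n-2}$. Since $n\ge4$, this proves (7).

Let $\nu$ be the image of the finite measure $(1+|dw'|^2)\mu$ under $w'$. By (7), Fubini's theorem and Fatou's lemma, we can fix $\Xi$ so that

$$\liminf_{t\downarrow0}t^{-2}\nu\{\kappa_\alpha<t\}<\infty\qquad\text{for }\alpha=1,\tfrac12,\tfrac13,\dots \tag{8}$$

Put $\phi=\Phi\circ w'$.

*Step 4: decode.* Let $g\ge0$ be $L$-Lipschitz and vanish on $Y\setminus S_\alpha$. Define the $(L/t)$-Lipschitz function

$$u_t(z)=\max_{y'\in S_\alpha}\Big(g(y')-\frac Lt|z-\Phi(y')|\Big)_+,$$

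with $u_t=0$ if $S_\alpha$ is empty. Suppose $y\in Y$ and $\kappa_\alpha(y)\ge t$. Then every term in $u_t(\Phi(y))$ is at most $g(y)$. In fact $u_t(\Phi(y))=g(y)$, because either $y\in S_\alpha$ and we may take $y'=y$, or $g(y)=0$.

Thus $u_t\circ\phi=g\circ w'$ outside $\{\kappa_\alpha(w')<t\}$. On that set, $u_t\circ\phi$ is uniformly bounded and its differential has norm at most $Ct^{-1}|dw'|$. By (8), along a sequence $t\to0$ these functions are bounded in $H$ and converge in $L^2$ to $g\circ w'$. By $(\ast)$, $g\circ w'\in H_\phi$.

Now let $g$ be a component of $\pi-u_0\circ\Phi$. It vanishes where $\eta=0$. For $\tau>0$, compactness shows that $(\pm g-\tau)_+$ vanishes on $Y\cap\{\eta<\alpha\}=Y\setminus S_\alpha$ for some $\alpha$ as in (8). The preceding argument applies to both functions. Letting $\tau\to0$ and using $(\ast)$ gives $g\circ w'\in H_\phi$.

Since $u_0\circ\phi$ also has components in $H_\phi$, so does $\pi\circ w'$. Choose $u\in C_c^\infty$ with $u\circ\phi$ close to $\pi\circ w'$ in $H$.

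The map $\phi$ is constant outside the support of $w$. Subtract this constant, translating $u$ accordingly, and approximate $\phi$ in $H$ by smooth maps supported in $\Omega$. Composition with the fixed $u$ is continuous on $H$, so (6) finishes the proof. ∎

We now combine the two constructions.

**Theorem 1.** *Let $n\ge4$, let $\mathcal H$ be a real separable Hilbert space, and let $G\in H(\mathcal X;\mathcal H)$. Let $s_j(x)$ be the singular values of $dG(x)$ restricted to $\ker dZ^*(x)$. For every $\varepsilon>0$ there are $\hat Z\in C_c^\infty(\mathcal X;\mathbb R^n)$ and a Lipschitz function $v$ of $(Z^*,\hat Z)$, with finite-dimensional range, such that*

$$\|G-v\|\le\varepsilon,\qquad\|d(G-v)\|^2\le\int\Lambda_n(s)\,d\mu+\varepsilon.$$

*Proof.* For a matrix $B$, write $s(B)$ for its singular values. The function $\Lambda_n(s(B))$ is continuous with quadratic growth, so its integral is continuous under $L^2$ convergence of $B$. By density, we may assume $G\in C_c^\infty(\mathcal X;\mathbb R^k)$ with $k>n$.

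*Step 1: remove the observed directions.* Let $\Pi(x)$ be the orthogonal projection onto $\ker dZ^*(x)$. Then $dG(I-\Pi)=A_0\,dZ^*$ for a measurable matrix field $A_0$ that vanishes outside the support of $G$. Truncating and smoothing $A_0$ gives $A\in C_c^\infty$ with $A\,dZ^*$ close to $dG(I-\Pi)$ in $L^2$. Choose $b\in C_c^\infty$ close to $G-AZ^*$ in $H$.

Write $J=(A,b):\mathcal X\to\mathbb R^N$, where $N=k(m+1)$. For any such pair, write $J[z]=Az+b$. Then $J[Z^*]$ is close to $G$ in $H$. The continuous compactly supported field

$$B=(dJ)[Z^*]=d(J[Z^*])-A\,dZ^*$$

is close to $dG\,\Pi$ in $L^2$. It therefore suffices to approximate $J[Z^*]$ with the bound $\int\Lambda_n(s(B))\,d\mu$. Fix $J$ and a compact neighbourhood $\Omega$ of its support.

*Step 2: insert oscillations.* Take $\delta,\tau\in(0,1)$ and a small $r<\tau$. By Vitali's theorem, finitely many disjoint closed geodesic balls in the interior of $\Omega$, with centres $x_i$ and radii $r_i\le r$, cover the support of $J$ up to measure $\tau$. Let $\theta_i$ be a cutoff supported in the $i$-th ball, with values in $[0,1]$, equal to $1$ on the concentric ball of radius $(1-\tau)r_i$, and with $|d\theta_i|\le2/(\tau r_i)$.

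On this ball, use normal coordinates $y$ along the right singular vectors of $B(x_i)$. Let $p^i$ be given by Lemma 1 with weights $\sigma_j=s_j(B(x_i))+\delta$, $1\le j\le D$. Then $|B(x_i)\nabla p^i|^2$ has mean at most $\Lambda_n(\sigma)$, and $|\nabla p^i|^2$ has mean at most $\delta^{-2}\Lambda_n(\sigma)\le C_\delta$. Define

$$w=J+\sum_i\theta_i\Big(J(x_i)+dJ(x_i)\big(y+h\,p^i(y/h)\big)-J\Big).$$

On the $i$-th ball, Taylor's theorem gives, uniformly as $h\to0$,

$$w-J=O(r^2)+o(1),\qquad d(w-J)=\theta_i\,dJ(x_i)\nabla p^i(y/h)\,dy+O(r/\tau)+o(1).$$

On that ball we also have $(dJ(x_i))[Z^*(x)]=B(x_i)+O(r)$, and $dy$ is an isometry up to a factor $1+O(r^2)$. Periodic averaging and the uniform continuity of $B$ now yield

$$\limsup_{r\to0}\limsup_{h\to0}\big\|d\big(w[Z^*]-J[Z^*]\big)\big\|^2\le\int_\Omega\Lambda_n(s(B)+\delta)\,d\mu. \tag{9}$$

In the same limits, $w[Z^*]\to J[Z^*]$ uniformly.

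*Step 3: encode $w$.* Where some $\theta_i=1$, the map $w$ takes values almost everywhere in a finite union $\mathcal P$ of affine planes of dimension at most $n$. Elsewhere, $dw$ vanishes except on the boundary shells of the balls and on the uncovered part of the support of $J$. These have total measure $O(\tau)$. Periodic averaging gives, for small $h$,

$$\int_{\{w\notin\mathcal P\}}|dw|^2d\mu\le C_\delta\tau,$$

with $C_\delta$ independent of $\tau$ and $r$. Lemma 2 supplies $\hat Z$, supported in $\Omega$, and $u$ with $\|w-u\circ\hat Z\|_H^2\le C_\delta\tau$.

Set $v=(u\circ\hat Z)[Z^*]$. The operation $w\mapsto w[Z^*]$ is bounded in $H$ on maps that are constant outside $\Omega$, with a bound depending only on $\Omega$ and $Z^*$. Hence $\|v-w[Z^*]\|_H^2\le C_\delta\tau$. Moreover,

$$v=u(0)[Z^*]+\big(u(\hat Z)-u(0)\big)[\chi(Z^*)]$$

for any bounded Lipschitz $\chi$ equal to the identity on $Z^*(\Omega)$. So $v$ is a Lipschitz function of $(Z^*,\hat Z)$. In view of (9), choosing $\delta$, $\tau$, $r$ and $h$ small, in that order, completes the proof. ∎

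For $m=0$ and $n\ge4$, it follows that the $H$-limits of smooth maps factoring through $\mathbb R^n$ are exactly the maps whose differential has rank at most $n$ almost everywhere. Flexibility of low-rank gradients at small Sobolev exponents is known from convex integration [19]. In contrast, uniform approximation by smooth low-rank maps can fail [20].

**Error of the optimal closure.** Formally, a task consists of a $\sigma$-finite Borel measure $dq$ on a Polish space $Q$ and a measurable family $(\lambda_q,f_q)$ with

$$\operatorname{Re}\lambda_q>0,\qquad f_q\in H_{Z^*},\qquad\int\frac{\|df_q\|^2}{|\lambda_q|^2}\,dq<\infty.$$

Both tasks in Results satisfy these conditions.

**Theorem 2.** *Under Assumption 1, every task satisfies (5) for all $n\ge4$. The lower bound holds for all $n\ge0$. The upper bound remains true if $\hat Z$ is required to be smooth and compactly supported.*

*Proof.* Every $v\in H_Z$ has $dv=0$ on $\ker dZ$ almost everywhere, since this property passes to limits in $H$. The subspace $\ker dZ$ has codimension at most $n$ in $\ker dZ^*$. By the min–max principle,

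$$\operatorname{Err}(Z)^2\ge\int\operatorname{tr}\big(\Gamma_x|_{\ker dZ(x)}\big)\,d\mu\ge\int\sum_{j>n}s_j^2\,d\mu.$$

For the upper bound, let $e=R_\lambda f-\bar R_\lambda f$. We have $a_\lambda(e,v)=0$ for $v\in H_Z$, and hence $a_\lambda(e,e)=a_\lambda(e,R_\lambda f-v)$. Taking real parts gives Céa's estimate

$$\|e\|_\lambda\le\frac{|\lambda|}{\sqrt{\operatorname{Re}\lambda}}\|R_\lambda f-v\|+K\|d(R_\lambda f-v)\|\qquad(f\in L^2,\ v\in H_Z). \tag{10}$$

If $f\in H_{Z^*}$, then $y_\lambda=\lambda R_\lambda f-f$ solves

$$a_\lambda(y_\lambda,v)=-\mathcal E(f,v)\qquad(v\in H). \tag{11}$$

Thus $\|y_\lambda\|_\lambda\le K\|df\|$, which also shows that $\int\operatorname{tr}\Gamma\,d\mu<\infty$. Since $f\in H_Z$, the same argument applies to the reduced model. Therefore, for every closure,

$$\|e\|_\lambda\le2K\|df\|/|\lambda|. \tag{12}$$

By (12), we can choose $Q'\subset Q$ of finite measure whose complement contributes at most $\varepsilon$ to $\operatorname{Err}(Z)^2$, uniformly in $Z$. We can also require $|\lambda_q|$, $1/\operatorname{Re}\lambda_q$ and $\|f_q\|_H$ to be bounded on $Q'$.

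Apply Theorem 1 to $G=(G_q)_{q\in Q'}$, with $\mathcal H=L^2(Q';\mathbb C)$ regarded as a real space. Its singular values are at most those of the full task, and $\Lambda_n$ is monotone. Insert the resulting $v_q\in H_Z$ into (10) and take the $L^2(Q')$ norm. The first term is arbitrarily small. The second is at most $K(\int\Lambda_n(s)\,d\mu+\varepsilon)^{1/2}$. Letting $\varepsilon\to0$ completes the proof. ∎

When $W=0$ and $\lambda$ is real, symmetry gives $\|e\|_\lambda^2=a_\lambda(R_\lambda f,e)=\langle f,e\rangle$. This proves (4).

Singular reduced coefficients can be avoided by adding weak auxiliary noise. Adjoin an independent standard Ornstein–Uhlenbeck process $O$ in $\mathbb R^{m+n}$ and use the coordinates $Z+\epsilon O$. The reduced coefficients are then smooth, by Gaussian convolution, and $\bar M\ge\epsilon^2I$. For smooth Lipschitz $u$, we have $u(Z+\epsilon O)\to u(Z)$ in energy norm. By (10) and (12), the upper bound persists as $\epsilon\to0$ for both tasks in Results, when the observables are smooth Lipschitz functions of $Z^*$.

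**Reproducing all statistics.** Let $f_1,\dots,f_k$ be bounded continuous real functions of $Z^*$, acting by multiplication. Then

$$(P_{t_1}f_1\cdots P_{t_k}f_k)(x)=\mathbb E_x\prod_{i=1}^kf_i\big(X(t_1+\dots+t_i)\big).$$

We say that *$n$ coordinates suffice* if there is one sequence of closures with $n$ coordinates along which the reduced version of every such expression converges to it in $L^2(\mu)$.

Let $\mathcal O\subset H$ consist of all functions $R_{\lambda_1}f_1\cdots R_{\lambda_k}f_k$ with $k\ge1$ and $\lambda_i>0$. Let $n_0$ be the least integer such that, for every finite tuple $g$ from $\mathcal O$, the restriction of $dg$ to $\ker dZ^*$ has rank at most $n_0$ almost everywhere. This is a stochastic analogue of the observability rank of Hermann and Krener [21].

**Theorem 3.** *If $n$ coordinates suffice, then $n\ge n_0$. If $n\ge\max(n_0,4)$, then $n$ coordinates suffice.*

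*Proof.* Suppose that $n$ coordinates suffice. Take Laplace transforms in each $t_i$. By dominated convergence, the reduced version $\bar g$ of each $g\in\mathcal O$ converges to $g$ in $L^2$. Write $g=R_\lambda f$ and $\bar g=\bar R_\lambda\bar f$, splitting off the first resolvent. Then $\bar f\to f$ in $L^2$ as well, so

$$\|\bar g\|_\lambda^2=\langle\bar f,\bar g\rangle\longrightarrow\langle f,g\rangle=\|g\|_\lambda^2.$$

Hence $\bar g\to g$ strongly in $H$. Tuples from $H_Z$ have rank at most $n$ on $\ker dZ^*$. Passing to a subsequence whose differentials converge almost everywhere gives $n_0\le n$.

Conversely, let $n\ge\max(n_0,4)$. Apply Theorem 1, with $\varepsilon=1/j$, to the first $j$ terms of a dense sequence in $\mathcal O$. Since $T_n=0$, we obtain closures along which $\operatorname{dist}_H(g,H_Z)\to0$ for every $g\in\mathcal O$.

Let $\mathcal V$ be the closed span in $L^2$ of the products $fg$, where $f$ is a bounded continuous function of $Z^*$ and $g\in\mathcal O\cup\{1\}$. It is invariant under these multiplications and under each $R_\lambda$ with $\lambda>0$, hence under $P_t$. By (10) and uniform boundedness, $\bar R_1\to R_1$ strongly on $\mathcal V$.

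We finish with the Trotter–Kato argument. For $f\in\mathcal V$, differentiating $\bar P_{t-s}\bar R_1P_sR_1f$ in $s$ gives

$$\bar R_1P_tR_1f-\bar P_t\bar R_1R_1f=\int_0^t\bar P_{t-s}(R_1-\bar R_1)P_sf\,ds\longrightarrow0.$$

Thus $\bar P_t\to P_t$ on the dense subspace $R_1^2\mathcal V$ of $\mathcal V$, and by contractivity on all of $\mathcal V$. Induction on $k$ proves convergence of every multi-time expression. ∎

**A bound valid for every landscape.** The next argument uses the root-exponential rates familiar from rational approximation and Cauchy matrices [22]. Theorem 2 extends the lower bound to all nonlinear coordinates.

**Theorem 4.** *There are $c,C>0$, depending only on $K$, such that the forecasting task satisfies*

$$E_n^2\le C\gamma^{-1}\|df\|^2e^{-c\sqrt n}.$$

*Conversely, for every $n$ there is a linear system with $W=0$, $D=n+2$, $\gamma=1$, $\|df\|=1$ and $\|f\|\le1$ for which*

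$$E_n^2\ge(4D^2)^{-1}e^{-(1+\pi^2)\sqrt D}.$$

*Proof.* Fix $\lambda_0$ with real part $\gamma$, and put $[v]^2=|\lambda_0|\|v\|^2+\|dv\|^2$. We have

$$\|dv\|^2\le|a_{\lambda_0}(v,v)|,\qquad|\lambda_0|\|v\|^2\le|a_{\lambda_0}(v,v)|+K\|dv\|^2.$$

It follows that $[v]^2\le(4+2K)|a_\lambda(v,v)|$ on the disc $|\lambda-\lambda_0|\le|\lambda_0|/(4+2K)$. By Lax–Milgram, the solution of (11) is holomorphic on this disc, with $[y_\lambda]\le C\|df\|$. On the concentric disc of half the radius, its first $k$ Taylor terms approximate it to within $C2^{-k}\|df\|$.

At most $Ck$ of these smaller discs cover the segment $\{\gamma+i\omega:|\omega|\le4^k\gamma\}$. Take the real and imaginary parts of all the Taylor coefficients as closure coordinates. There are at most $Ck^2$ of them.

Since $R_\lambda f=(f+y_\lambda)/\lambda$, Céa's argument in the norm $[\,\cdot\,]$ gives $\|e\|_\lambda\le C2^{-k}\|df\|/|\lambda|$ on the segment. Using (12) elsewhere and integrating yields $\operatorname{Err}^2\le C4^{-k}\gamma^{-1}\|df\|^2$. This proves the upper bound, with small $n$ covered by (12) alone.

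For the lower bound, let $b_j=2e^{j/\sqrt D}$ for $1\le j\le D$. Let $\mu$ be the standard Gaussian measure on $\mathbb R^D$, and set

$$M=\operatorname{diag}(b_j-1),\qquad Z^*=f=D^{-1/2}\sum_j(b_j-1)^{-1/2}x_j.$$

In an orthonormal frame, $d(e^{-t}P_tf)=D^{-1/2}(e^{-b_jt})_j$. So $\Gamma$ is the restriction of $D^{-1}\mathsf C$ to a hyperplane, where $\mathsf C_{ij}=1/(b_i+b_j)$. Cauchy's inversion formula and $\int_0^\infty\log\coth t\,dt=\pi^2/8$ give

$$(\mathsf C^{-1})_{jj}=2b_j\prod_{i\ne j}\coth^2\frac{|i-j|}{2\sqrt D}\le4e^{(1+\pi^2)\sqrt D}.$$

The hyperplane has dimension $n+1$, so $s_{n+1}^2\ge1/(D\operatorname{tr}\mathsf C^{-1})$. Theorem 2 completes the proof. ∎

The order $\log^2(1/\varepsilon)$ is also optimal for the ordinary mean-square error, which involves no derivatives. Indeed, let $W=0$, and put $g=e^{-\gamma t}P_tf$ and $\bar g=e^{-\gamma t}\bar P_tf$. Both $\int\|g\|_\gamma^2dt$ and $\int\|\bar g\|_\gamma^2dt$ equal $\|f\|^2/2$, while $\int\|\partial_tg\|^2dt=\|f\|_\gamma^2/2$. Expanding (3) therefore gives

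$$\operatorname{Err}^2=-2\int_0^\infty\langle\partial_tg,g-\bar g\rangle\,dt\le\sqrt2\,\|f\|_\gamma\Big(\int_0^\infty\|g-\bar g\|^2dt\Big)^{1/2}.$$

**Limits of the estimates.** We close with two examples.

**Example 1.** *The upper bound in Theorem 2 and the equality with the rank in Theorem 3 fail for $n=1,2$.*

Let $\theta$ be Brownian motion on $S^n$ with generator $\Delta$. Let $y$ be an independent Ornstein–Uhlenbeck process in $\mathbb R^{n+1}$ with relaxation rate $3$, and observe $Z^*=\theta+y$. The level sets of $Z^*$ are $n$-spheres, so $s_{n+1}=0$ and $n_0\le n$. Consider the correlation task for the components of $Z^*$ at $\lambda=1$. Its forecast is

$$R_1Z^*=\tfrac14Z^*+\Big(\frac1{n+1}-\frac14\Big)\theta.$$

Suppose $E_n=0$. Then $\theta$ is an $H$-limit of maps $u_j(Z^*,\hat Z_j)$, where $u_j$ and $\hat Z_j$ may be taken smooth. By Fubini's theorem, their restrictions $w_j$ to some level set converge, along a subsequence, to the inclusion $S^n\to\mathbb R^{n+1}$ in $H^1$.

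Take a smooth compactly supported $n$-form $\omega$ on $\mathbb R^{n+1}$ with $\int_{S^n}\omega=1$. Since $n\le2$, we have $\int w_j^*\omega\to1$. But $w_j$ factors through $\mathbb R^n$, where every $n$-form is exact, so these integrals vanish. Hence $E_n>0$. Since the components of $R_1Z^*$ lie in the closure of $\mathcal O$, the first part of the proof of Theorem 3 also shows that $n$ coordinates do not suffice.

**Example 2.** *The bound in Theorem 1 can be attained up to an absolute constant while $\sum_{j>n}s_j^2$ is arbitrarily small.*

Take $m=0$ and the torus with angles $(t,x_1,\dots,x_k)$, uniform measure and $M=\operatorname{diag}(k,1,\dots,1)$. Let $G=k^{-1}\cos t\,(e^{ix_j})_{j\le k}\in\mathbb C^k$.

In the orthonormal frame $(\sqrt k\,\partial_t,\partial_{x_j})$, write $dG=S_0+S_1$, where $S_0$ contains only the first column. All columns are orthogonal. The first has norm $|\sin t|$, and the others have norm $|\cos t|/k$. Therefore

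$$\sum_{j>n}s_j^2\le\frac1k,\qquad T_1\le1,\qquad\Lambda_n\le\frac4{3(n-2)}.$$

The field $S_0-kS_1$ has operator norm at most $1$. Integration by parts shows that it is orthogonal in $L^2$ to every differential $dv$. If $dv$ has rank at most $n$, then $S_0-dv$ has rank at most $n+1$, so

$$\tfrac12=\int\langle S_0-dv,\,S_0-kS_1\rangle\,d\mu\le\sqrt{n+1}\,\|S_0-dv\|.$$

It follows that

$$\|d(G-v)\|\ge\frac1{2\sqrt{n+1}}-\frac1{\sqrt{2k}}.$$

For large $k$, the optimal squared error is thus of order $1/n$, while the sum of the squared neglected singular values tends to zero.
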